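# Stability of Boundary Equilibria in Safety-Critical Control without Linear Independence or Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic Programs (QPs) built from Control Barrier Functions (CBFs) can create equilibria on the boundary of the safe set. We study their stability for a QP that covers both the safety filter and the Control Lyapunov Function (CLF)-CBF controller, allowing dependent barrier gradients, vanishing multipliers and unequal barrier gains. We assume smooth data, positive gains, strict feasibility and a rank condition that is automatic under full actuation. We prove that an equilibrium is exponentially stable within the safe set, in a weighted distance and robustly to a small solver tolerance, if and only if all solutions of an explicit homogeneous complementarity system tend to zero. The tolerance can be omitted when the multiplier is unique. For fully actuated systems, we derive a sufficient curvature test with an optimal constant. For these systems we also determine exactly which exponentially stable equilibria with independent gradients and positive multipliers can be destabilized by adding redundant CBFs. The results correct and extend a criterion of Reis, Carvalho and Aguiar.

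## I. INTRODUCTION

An autonomous system is expected to reach its goal (liveness) without leaving a set of admissible states (safety). Safety filters [2] and CLF-CBF controllers [3] enforce safety by solving a QP with one CBF constraint for each specification. They do not enforce liveness: the QP can create equilibria on the boundary of the safe set, and some of these are asymptotically stable [4], [5]. Deciding their stability is therefore the basic step in predicting deadlocks.

In [1], Reis, Carvalho and Aguiar treat both controllers, with multiple CBFs, as a single QP. Their main result [1, Thm. 3] declares a boundary equilibrium unstable if a certain Jacobian $J$ satisfies $v^\top Jv>0$ for some $v$ tangent to the active boundaries, and stable otherwise. The argument linearizes the closed loop. This is justified when the equilibrium is *regular*, meaning that the active constraints have linearly independent input gradients and positive multipliers. Even then, both implications can fail (Section III-E).

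At regular equilibria the correct test is spectral. In [6], the Jacobian of a single-CBF safety filter is computed, and stability is shown to be independent of the class $\mathcal K$ function and of the choice of CBF within an equivalence class. In [7], a minimum-phase test is given for the modes of linear systems with several affine constraints, under linear independence.

Other results rely on special structure. In [8], isolated minimizers are shown to be asymptotically stable for the safe gradient flow under the Mangasarian–Fromovitz condition, with exponential rates in the regular case. In [9], monotone vector fields on convex sets are treated.

Regularity fails when more boundaries meet than there are states, when one obstacle touches another from the inside, or when an active constraint has a zero multiplier. The closed loop can then be nondifferentiable, or even non-Lipschitz [10]. We know of no earlier necessary and sufficient stability condition that covers such equilibria for nonlinear control affine systems.

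This paper works in the framework of [1], under the smoothness, strict feasibility and rank conditions of Assumption 1. Specifically, it:

- Gives a necessary and sufficient condition for robust exponential stability, in the weighted sense of Definition 1, without linear independence or strict complementarity (Theorem 1).
- Replaces the test of [1], for fully actuated systems, by a sufficient condition that compares curvature with circulation. Its constant is optimal, and it is also necessary when the circulation vanishes (Theorem 2).
- Shows that a regular, exponentially stable equilibrium of a fully actuated system can be destabilized by redundant CBFs exactly when its tangential circulation is nonzero. Two extra CBFs suffice (Theorem 3). Thus the independence property of [6] does not extend to descriptions of the same safe set by several CBFs.

We use classical ideas from three sources. The Lipschitz estimate in Lemma 1, the critical cone and the optimization of curvature over multipliers come from sensitivity analysis [11], [12]. Weighted homogeneous approximation is a standard method for differential equations [13]. The weak convergence step in Lemma 3 is the usual one for differential inclusions [14].

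## II. PRELIMINARIES

*Notation*: Vector inequalities are componentwise, and $0\le a\perp b\ge0$ means $a,b\ge0$ and $a^\top b=0$. We write $\|v\|_X^2=v^\top Xv$. The letter $C$ denotes positive constants that may change from line to line. Conditions indexed by an empty set are void.

### A. The Generalized QP Controller

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$
with safe set $\mathcal C=\{x:h_i(x)\ge0,\ i=1,\dots,N\}$. Given extended class $\mathcal K$ functions $\alpha_i$, the slack of the $i$-th CBF constraint is
$$\sigma_i(x,u)=\nabla h_i^\top(f+gu)+\alpha_i(h_i).$$
After its relaxation variable is eliminated, the controller of [1] is
$$\begin{aligned}u^\star(x)&=\arg\min_u\{\ell(x,u):\sigma_i(x,u)\ge0,\ i=1,\dots,N\},\\ \ell(x,u)&=\tfrac12\|u-u_{nom}\|_H^2+\tfrac p2\max\{0,\nabla V^\top(f+gu)+\gamma(V)\}^2 .\end{aligned} \tag{2}$$
Here $H(x)$ is symmetric positive definite, $p>0$, $V$ is the CLF and $\gamma$ is of class $\mathcal K$. The choice $V\equiv0$ gives the safety filter, and $u_{nom}\equiv0$ gives the CLF-CBF QP. As in [1], let
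$$f_{nom}=f+gu_{nom},\qquad G=gH^{-1}g^\top,\qquad \mathcal P_V=(I+pG\nabla V\nabla V^\top)^{-1}.$$

### B. Boundary Equilibria and Their Multipliers

Let $x_e\in\mathcal C$ be a closed-loop equilibrium with $\mathcal A=\{i:h_i(x_e)=0\}\neq\emptyset$, and put $u_e=u^\star(x_e)$. If a CLF is used, we take $x_e$ to be different from the goal, so that $V(x_e)>0$. All results are local, and the CBF property is needed only near $x_e$. Write $U(x)=[\nabla h_i(x)]_{i\in\mathcal A}$ and $\sigma=(\sigma_i)_{i\in\mathcal A}$, and recall from [1] the vector field
$$f_{\mathcal A}(x,\lambda)=f_{nom}-p\gamma(V)G\nabla V+GU\lambda .$$

Near $(x_e,u_e)$, the constraints outside $\mathcal A$ are slack and the maximum in (2) equals its second argument. Hence $\ell$ agrees there with a function $\hat\ell$ that is quadratic in $u$, with Hessian $\hat H=H+pg^\top\nabla V\nabla V^\top g$. Let $\hat u(x,\lambda)$ minimize $\hat\ell-\lambda^\top\sigma$ over $u$. Stationarity gives
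$$\hat u(x,\lambda)=\hat u(x,0)+\hat H^{-1}g^\top U\lambda,\qquad f+g\hat u(x,\lambda)=\mathcal P_Vf_{\mathcal A}(x,\lambda). \tag{3}$$
We put $\hat G=g\hat H^{-1}g^\top=\mathcal P_VG$. Since the constraints are affine in $u$, a KKT multiplier exists at $x_e$. Since $\ker\hat G=\ker g^\top$, the set of all such multipliers is
$$\Lambda=\{\lambda\ge0:\hat u(x_e,\lambda)=u_e\}=\{\lambda\ge0:f_{\mathcal A}(x_e,\lambda)=0\}.$$

Let $\mathcal A_+$ contain the indices $i$ with $\lambda_i>0$ for some $\lambda\in\Lambda$, and let $\mathcal A_0=\mathcal A\setminus\mathcal A_+$. The subscripts $+$ and $0$ select the corresponding entries, columns or blocks. By convexity we can fix $\lambda^\circ\in\Lambda$ with $\lambda^\circ_+>0$. From now on, *matrices written without an argument are evaluated at $x_e$*.

**Assumption 1.**

**(i)** The functions $f,g,H,u_{nom},\gamma,\alpha_i$ are $C^1$, the functions $V,h_i$ are $C^2$, and $\Gamma=\operatorname{diag}\{\alpha_i'(0)\}_{i\in\mathcal A}$ is positive definite.

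**(ii)** There is $\bar u$ with $U^\top g\bar u>0$.

**(iii)** $\operatorname{rank}g^\top U_+=\operatorname{rank}U_+$.

Condition (ii) is strict feasibility of (2) at $x_e$, and it makes $\Lambda$ a compact polytope. Condition (iii) is automatic under *full actuation*, that is, when $\operatorname{rank}g=n$. Both hold if $g^\top U$ has full column rank, which the Jacobian formula of [1, Lemma 1] requires. Assumption 1 is in force throughout.

Let $J(\lambda)=\partial_xf_{\mathcal A}(x_e,\lambda)$ and $Q(\mu)=\sum_{i\in\mathcal A}\mu_i\nabla^2h_i$. For $\lambda,\lambda'\in\Lambda$, condition (iii) gives $U(\lambda-\lambda')=0$. Therefore
$$\begin{aligned}J(\lambda)-J(\lambda')&=GQ(\lambda-\lambda'),\\ \partial_x\hat u(x_e,\lambda)-\partial_x\hat u(x_e,\lambda')&=\hat H^{-1}g^\top Q(\lambda-\lambda').\end{aligned} \tag{4}$$
There is also a vector $w^\circ$ with
$$U_+^\top gw^\circ=0,\qquad U_0^\top gw^\circ>0. \tag{5}$$
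Otherwise, Motzkin's theorem of the alternative gives $\nu$ with $g^\top U\nu=0$, $\nu_0\ge0$ and $\nu_0\ne0$. Then $\lambda^\circ+t\nu\in\Lambda$ for small $t>0$, contrary to the definition of $\mathcal A_0$.

For $x\in\mathcal C$, define the weighted distance
$$\rho(x)=\Big(\|x-x_e\|^2+\sum_{i\in\mathcal A_+}h_i(x)\Big)^{1/2}.$$
An input $u$ is *$\varepsilon$-optimal* at $x$ if it satisfies all CBF constraints and $\ell(x,u)\le\ell(x,u^\star(x))+\varepsilon\rho(x)^2$. An *$\varepsilon$-trajectory* is a solution of (1) in $\mathcal C$ whose input is $\varepsilon$-optimal for almost every $t$. The case $\varepsilon=0$ is the closed loop.

**Definition 1 (Stability).** The point $x_e$ is *$\rho$-exponentially stable* if there are $C,\beta>0$ such that every $0$-trajectory starting near $x_e$ satisfies
$$\|x(t)-x_e\|\le Ce^{-\beta t}\rho(x(0)). \tag{6}$$
It is *robustly* $\rho$-exponentially stable if the same holds for all $\varepsilon$-trajectories, for some $\varepsilon>0$. It is *unstable* if it is not Lyapunov stable relative to $\mathcal C$.

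Locally, $\|x-x_e\|\le\rho(x)\le C\|x-x_e\|^{1/2}$. So (6) follows from ordinary exponential stability and implies asymptotic stability relative to $\mathcal C$. Section III-E shows why the weight is needed. Except in the examples, we translate coordinates so that $x_e=0$.

**Lemma 1 (Local Estimates).** For $x$ near $0$, QP (2) is feasible and $u^\star$ is continuous. Moreover, $u^\star(x)=\hat u(x,\lambda+\nu)$ for a KKT multiplier $\lambda+\nu\ge0$ with $\lambda\in\Lambda$ and $\|\nu\|\le C\|x\|$. If also $x\in\mathcal C$ and $u$ is $\varepsilon$-optimal with $\varepsilon\le1$, then
$$\begin{aligned}\|u-u^\star(x)\|&\le C\sqrt\varepsilon\,\rho,& (\lambda+\nu)^\top\sigma(x,u)&\le\varepsilon\rho^2,\\ \|f(x)+g(x)u\|&\le C\rho,& \|\sigma_+(x,u)\|&\le C\rho^2.\end{aligned} \tag{7}$$

*Proof.* First minimize $\hat\ell$ subject to $\sigma\ge0$, and let $(u',\lambda')$ be a KKT pair. The input $u_e+\bar u$ is feasible for small $x$, so $u'$ is bounded. So is $\lambda'$, by Assumption 1(ii) and the identity
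$$\lambda'^\top U(x)^\top g(x)\bar u=\bar u^\top\hat H(x)\big(u'-\hat u(x,0)\big).$$
Limits of KKT pairs are KKT pairs and the minimizer is unique, so $u'$ is continuous in $x$.

Let $d=\|u'-u_e\|$. Then $\|\hat u(0,\lambda')-u_e\|\le d+C\|x\|$. By Hoffman's bound [15], the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Hence $\lambda'=\lambda+\nu$ with $\lambda\in\Lambda$ and $\|\nu\|\le C(d+\|x\|)$. By (3),
$$\hat H(x)(u'-u_e)=g(x)^\top U(x)\nu+O(\|x\|).$$
Multiplying by $u'-u_e$ gives
$$\|u'-u_e\|^2_{\hat H(x)}\le\nu^\top\big(\sigma(x,u')-\sigma(x,u_e)\big)+Cd\|x\|.$$
Here $\nu^\top\sigma(x,u')=-\lambda^\top\sigma(x,u')\le0$ and $\sigma(x,u_e)=O(\|x\|)$. Thus $d^2\le C\|x\|(d+\|x\|)$, and so $d+\|\nu\|\le C\|x\|$. The two convex programs agree near $(0,u_e)$, so $u'=u^\star(x)$.

The first bound in (7) follows from strong convexity of $\ell$, and it implies the third. For $(x,u)$ near $(0,u_e)$ and any $\mu\ge0$, completing the square in $\hat\ell-\mu^\top\sigma$ and using weak duality gives
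$$\ell(x,u)-\ell(x,u^\star)\le\tfrac12\|u-\hat u(x,\mu)\|_{\hat H(x)}^2+\mu^\top\sigma(x,u). \tag{8}$$
Equality holds for $\mu=\lambda+\nu$, which proves the second bound. Finally,
$$\lambda^{\circ\top}\sigma=(\lambda+\nu)^\top\sigma-\nu^\top\sigma+(\lambda^\circ-\lambda)^\top\sigma .$$
The first two terms are $O(\rho^2)$, because $\nu$ and $\sigma$ are $O(\rho)$. So is the last, because $U(x)(\lambda^\circ-\lambda)=O(\|x\|)$ and $h_+=O(\rho^2)$. Since $\lambda_+^\circ>0$ and $\sigma\ge0$, the fourth bound follows. ∎

Closed-loop solutions therefore exist near $0$, although we do not assume that they are unique. Those starting in $\mathcal C$ remain there, since $\dot h_i\ge-\alpha_i(h_i)$. By (7), every $\varepsilon$-trajectory with $\varepsilon\le1$ satisfies, while near $0$,
$$\big|\tfrac{d}{dt}\rho^2\big|\le C\rho^2. \tag{9}$$

## III. CLOSED-LOOP SYSTEM ANALYSIS

### A. The Reduced System

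When $\Lambda$ is not a single point, the multiplier selected by the QP can depend on barrier values of second order in $x$. We therefore keep those values as extra states. Define
$$T=\ker U_+^\top,\qquad K=\{z\in T:U_0^\top z\ge0\},\qquad q(z)=\big(\tfrac12z^\top\nabla^2h_i\,z\big)_{i\in\mathcal A_+},$$
$$\mathcal Z=\{(z,s):z\in K,\ s\ge0,\ s-q(z)\in\operatorname{Im}U_+^\top\}.$$
For $\lambda\in\Lambda$ we abbreviate $\lambda_+^\top s$ to $\lambda^\top s$.

**Definition 2 (Reduced System).** A *reduced solution* is a locally absolutely continuous curve $(z,s)$ in $\mathcal Z$ such that, for almost every $t$, some $\lambda\in\Lambda$ and $\nu\in\mathbb R^{\mathcal A}$ satisfy
$$\begin{aligned}&\dot z=\mathcal P_VJ(\lambda)z+\hat GU\nu,\\ &0\le\lambda_+\perp\dot s+\Gamma_+s\ge0,\\ &0\le\nu_0\perp U_0^\top\dot z+\Gamma_0U_0^\top z\ge0.\end{aligned} \tag{10}$$

This system is invariant under the dilations $(z,s)\mapsto(cz,c^2s)$, $c>0$. The velocity of any curve in $\mathcal Z$ satisfies
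$$\dot z\in T,\qquad \dot s-Dq(z)\dot z\in\operatorname{Im}U_+^\top. \tag{11}$$
Since $U(\lambda-\lambda')=0$ for $\lambda,\lambda'\in\Lambda$, it follows that
$$(\lambda-\lambda')^\top s=\tfrac12z^\top Q(\lambda-\lambda')z,\qquad(\lambda-\lambda')^\top\dot s=z^\top Q(\lambda-\lambda')\dot z. \tag{12}$$

Let $\mathcal F(z,s)$ be the set of vectors $(\dot z,\dot s)$ that satisfy (10) and (11) for some $\lambda,\nu$. Put $\varrho(z,s)=(\|z\|^2+\|s\|_1)^{1/2}$ and
$$a=\min\big(\{\alpha_i'(0):i\in\mathcal A_+\}\cup\{2\alpha_i'(0):i\in\mathcal A_0\}\big).$$

**Lemma 2.** For $(z,s)\in\mathcal Z$, the set $\mathcal F(z,s)$ is closed and convex. For each of its elements, $\nu$ can be chosen so that
$$\|\dot z\|+\|\nu\|\le C\|z\|,\qquad\lambda^{\circ\top}\dot s\le-a\lambda^{\circ\top}s+C\|z\|^2,\qquad\|\dot s\|\le C\varrho^2. \tag{13}$$

*Proof.* Take two elements, and let $\Delta$ denote the difference of their data. By (4), $\Delta\dot z=\hat Ge$ with $e=Q(\Delta\lambda)z+U\Delta\nu$. By (11) and (12),
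$$\|e\|_{\hat G}^2=e^\top\Delta\dot z=\Delta\lambda^\top\Delta\dot s+\Delta\nu_0^\top U_0^\top\Delta\dot z .$$
By complementarity, the right side is minus the sum of the products of the multipliers $(\lambda_+,\nu_0)$ of each element with the slacks of the other. These products are nonnegative, so they vanish and $\Delta\dot z=0$. One pair $(\lambda,\nu)$ therefore serves all elements, and $\mathcal F(z,s)$ is a polyhedron.

Replace $\nu_+$ by its orthogonal projection onto $\operatorname{Im}U_+^\top$, which leaves $U\nu$ unchanged. By (5), $\|\nu_0\|\le C\|g^\top U\nu\|$, and Assumption 1(iii) then gives $\|\nu\|\le C\|g^\top U\nu\|$. Also $\nu^\top U^\top\dot z=-\nu_0^\top\Gamma_0U_0^\top z\le0$. With the first line of (10), this yields
$$\|\nu\|^2\le C\|U\nu\|_{\hat G}^2\le C\|\nu\|\|z\|,$$
which proves the first bound.

For the second, note that $\lambda^\top\dot s=-\lambda^\top\Gamma_+s\le-a\lambda^\top s$, and use (12) to replace $\lambda$ by $\lambda^\circ$. The third follows from the second, since $\dot s+\Gamma_+s\ge0$ and $\lambda^\circ_+>0$. ∎

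The next lemma relates (10) to the controlled system in both directions. Let $\Phi_r(x)=(x/r,\ h_+(x)/r^2)$, so that $\varrho(\Phi_r(x))=\rho(x)/r$ on $\mathcal C$.

**Lemma 3 (Scaling Limit).**

**(a)** Let $r_k\to0^+$ and $\varepsilon_k\to0$, and let $x_k$ be $\varepsilon_k$-trajectories on $[0,\tau]$ with $\rho(x_k(0))=O(r_k)$. Then a subsequence of $\Phi_{r_k}(x_k)$ converges uniformly to a reduced solution.

**(b)** Let $(z,s)$ be a reduced solution on $[0,\tau]$ with nonzero initial state, and let $\varepsilon>0$. For all small $r$ there is an $\varepsilon$-trajectory $x$ such that $\Phi_r(x)$ is uniformly within $\varepsilon$ of $(z,s)$.

**(c)** Every point of $\mathcal Z$ is a limit of points $\Phi_{r_k}(x_k)$ with $x_k\in\mathcal C$ and $r_k\to0^+$.

*Proof.* Let $x(t)$ solve (1) and write $(\xi,\pi)=\Phi_r(x)$. If $\xi$ and $\dot\xi$ stay bounded as $r\to0$, Taylor's formula gives
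$$\pi-q(\xi)=r^{-1}U_+^\top\xi+o(1),\qquad\dot\pi-Dq(\xi)\dot\xi=r^{-1}U_+^\top\dot\xi+o(1). \tag{14}$$
If $\pi$ is also bounded, then
$$\begin{gathered}h_0/r=U_0^\top\xi+o(1),\qquad\sigma_+/r^2=\dot\pi+\Gamma_+\pi+o(1),\\ \sigma_0/r=U_0^\top\dot\xi+\Gamma_0U_0^\top\xi+o(1).\end{gathered} \tag{15}$$

**Part (a).** By (7) and (9), the curves $(\xi_k,\pi_k)=\Phi_{r_k}(x_k)$ are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly to a curve $(z,s)$, with derivatives converging weakly in $L^2$. By (14) and (15), the limit lies in $\mathcal Z$.

For almost every $t$, Lemma 1 supplies $\lambda_k\in\Lambda$ and $\nu_k=O(r_k)$ with $(\nu_k)_0\ge0$. By (3) and (7),
$$\dot\xi_k=\mathcal P_VJ(\lambda_k)\xi_k+\hat GU\nu_k/r_k+o(1),$$
$$0\le(\lambda_k+\nu_k)_+^\top\frac{\sigma_+}{r_k^2}+\frac{(\nu_k)_0^\top}{r_k}\frac{\sigma_0}{r_k}\le C\varepsilon_k .$$
Together with (14) and (15), this shows that every cluster point of the bounded sequence $(\dot\xi_k(t),\dot\pi_k(t))$ belongs to $\mathcal F(z(t),s(t))$. By Mazur's lemma, convex combinations of tails of the sequence of derivatives converge almost everywhere to $(\dot z,\dot s)$. Since $\mathcal F$ has closed convex values, $(z,s)$ is a reduced solution.

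**Part (b).** Choose $\lambda(t),\nu(t)$ as in Lemma 2. Let $A=\partial_x(f+gu_e)(0)$ and
$$w=\partial_x\hat u(0,\lambda)z+\hat H^{-1}g^\top U\nu .$$
Differentiating (3) shows that $\dot z=Az+gw$. By (4), $w-\partial_x\hat u(0,\lambda^\circ)z$ lies in $\operatorname{Im}\hat H^{-1}g^\top$, on which $g$ is injective. So $w$ is a linear function of $(z,\dot z)$, and it is bounded and measurable.

We first make all inequalities strict. Let $\mathcal B\subset\mathcal A_+$ index a basis among the columns of $U_+$. By Assumption 1(iii), $U_{\mathcal B}(x)^\top g(x)$ has a $C^1$ right inverse $R(x)$ near $0$. The matrix $\Pi=I-gRU_{\mathcal B}^\top$ is a projection onto $T$. By (5), for large $L$ the curve
$$\zeta(t)=e^{Lt}(LI-\Pi A)^{-1}gw^\circ$$
lies in $T$ and satisfies $U_0^\top\zeta>0$ and $U_0^\top\dot\zeta>0$. For small $\theta>0$, put
$$\tilde z=z+\theta\zeta,\qquad\tilde w=w+\theta e^{Lt}w^\circ,\qquad\tilde s=s+q(\tilde z)-q(z)+\sqrt\theta\,U_+^\top g\bar u .$$
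Then $(\tilde z,\tilde s)\in\mathcal Z$ and $\dot{\tilde z}=\Pi(A\tilde z+g\tilde w)$. The vectors $\tilde s$ and $U_0^\top\tilde z$, and both slacks in (10) evaluated on $(\tilde z,\tilde s)$, are bounded below by a positive constant depending on $\theta$. They differ from their values on $(z,s)$ by $O(\sqrt\theta)$.

Next we follow this curve with system (1). Write $\tilde s(0)=q(\tilde z(0))+U_+^\top y$, start at $x(0)=r\tilde z(0)+r^2y$, and apply
$$u=u_e+r\tilde w+R(x)\Big(r^2\dot{\tilde s}_{\mathcal B}-U_{\mathcal B}(x)^\top\big[f(x)+g(x)(u_e+r\tilde w)\big]\Big).$$
Then $\dot\pi_{\mathcal B}=\dot{\tilde s}_{\mathcal B}$, and $\pi(0)\to\tilde s(0)$ as $r\to0$. Also $\dot\xi=\Pi(A\xi+g\tilde w)+o(1)$, uniformly for bounded $\xi$. By Gronwall's inequality, $\xi\to\tilde z$ and $\dot\xi\to\dot{\tilde z}$ in $L^\infty$.

A vector of $\operatorname{Im}U_+^\top$ is a linear function of its $\mathcal B$-entries. So (14) gives $\pi\to\tilde s$ and $\dot\pi\to\dot{\tilde s}$ in $L^\infty$ as well. By (15), for small $r$ the trajectory lies in $\mathcal C$ and $u$ satisfies all CBF constraints.

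It remains to bound the cost. For small $r$, the vector
$$\mu=(1-\sqrt r)\lambda+\sqrt r\lambda^\circ+r\nu$$
is nonnegative. Both $(u-u_e)/r$ and $(\hat u(x,\mu)-u_e)/r$ equal $w+O(\theta)+o(1)$. By (10) and (15), $\mu^\top\sigma/r^2=O(\sqrt\theta)+o(1)$. Thus (8) bounds the excess cost by $r^2(C\sqrt\theta+o(1))$.

By (13), $|\frac d{dt}\varrho^2|\le C\varrho^2$, so $(z,s)$ never vanishes on $[0,\tau]$. Hence $\rho(x)/r$ has a positive lower bound independent of small $\theta$ and $r$. Choosing first $\theta$ and then $r$ small proves (b).

**Part (c).** The construction of $x(0)$ above uses only $(z(0),s(0))\in\mathcal Z$. Let $r\to0$ and then $\theta\to0$. ∎

By (a), (c) and a diagonal argument, a reduced solution on $[0,\infty)$ starts from every point of $\mathcal Z$.

### B. Stability of Boundary Equilibria

We first record a way to transfer instability from (10) to the closed loop. Interiors are taken relative to $\mathcal X=\mathbb R^n\times\mathbb R_{\ge0}^{\mathcal A_+}$.

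**Lemma 4.** Let $\mathcal N\subset\mathcal X$ be closed and dilation invariant, and contain a nonzero point of $\mathcal Z$. Let $\varphi$ be a seminorm on $\mathbb R^n$, and let $\tau>0$. Suppose that every reduced solution starting in $\mathcal N\setminus\{0\}$ satisfies $(z(\tau),s(\tau))\in\operatorname{int}\mathcal N$ and $\varphi(z(\tau))>\varphi(z(0))$. Then $x_e$ is unstable.

*Proof.* There are $r_0>0$ and $c>1$ such that every $0$-trajectory with $\Phi_1(x(0))\in\mathcal N$ and $0<\rho(x(0))\le r_0$ satisfies
$$\Phi_1(x(\tau))\in\mathcal N,\qquad\varphi(x(\tau))\ge c\,\varphi(x(0)).$$
Otherwise, take counterexamples with $r_k=\rho(x_k(0))\to0$ and $c_k\to1$. Lemma 3(a) then gives a reduced solution that violates the hypothesis.

The hypothesis also provides a point of $\mathcal Z\cap\operatorname{int}\mathcal N$ with $\varphi(z)>0$. By Lemma 3(c), there are safe states arbitrarily near $0$ with $\Phi_1(x)\in\mathcal N$ and $\varphi(x)>0$. Iterating the display shows that their trajectories leave $\{\rho\le r_0\}$. ∎

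We can now prove the main result.

**Theorem 1 (Stability of Boundary Equilibria).** Let Assumption 1 hold.

**(i)** The point $x_e$ is robustly $\rho$-exponentially stable if and only if $z(t)\to0$ for every reduced solution on $[0,\infty)$.

**(ii)** If $x_e$ is $\rho$-exponentially stable, then a reduced solution with $z(t)\to0$ starts from every point of $\mathcal Z$.

**(iii)** The word "robustly" can be omitted from (i) whenever the initial state determines $z(\cdot)$. This is the case if $\Lambda$ is a single point.

*Proof.* **(i)** Suppose that $z(t)\to0$ for every reduced solution. By (13), $s(t)\to0$ as well. We claim that there are $\tau,\varepsilon,r_0>0$ such that every $\varepsilon$-trajectory on $[0,\tau]$ with $0<\rho(x(0))\le r_0$ satisfies $\rho(x(t))\le\frac12\rho(x(0))$ for some $t\le\tau$.

If not, take counterexamples with $\tau_k=k$, $\varepsilon_k=1/k$ and $r_k=\rho(x_k(0))\le1/k$. Lemma 3(a) and a diagonal argument give a reduced solution with $\varrho\ge\frac12$ on $[0,\infty)$, a contradiction.

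Decrease $r_0$ so that (9) applies during each halving step. By (9), the halving times cannot accumulate. Iterating the claim gives
$$\rho(x(t))\le2e^{C\tau}2^{-t/\tau}\rho(x(0)),$$
which implies (6).

Conversely, suppose that (6) holds for all $\varepsilon$-trajectories. Apply it to the trajectories of Lemma 3(b) on an arbitrary interval $[0,\tau]$, divide by $r$, and let the approximation error tend to zero. Every reduced solution then satisfies
$$\|z(t)\|\le Ce^{-\beta t}\varrho(z(0),s(0)). \tag{16}$$

**(ii)** Approximate the given point by Lemma 3(c), and take $0$-trajectories from the approximating states. Lemma 3(a) and a diagonal argument give a reduced solution, which inherits (16) from (6).

**(iii)** The first statement follows from (i) and (ii). Now let $\Lambda=\{\lambda\}$. The first and third lines of (10), together with $\dot z\in T$, are the KKT conditions for minimizing $\frac12\|v\|_{\hat H}^2$ subject to
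$$\dot z=\mathcal P_VJ(\lambda)z+gv\in T,\qquad U_0^\top\dot z+\Gamma_0U_0^\top z\ge0 .$$
This strictly convex QP is feasible for every $z$, by Assumption 1(iii) and (5). Only its right-hand sides depend on $z$, and they do so linearly. Its solution is therefore continuous and piecewise linear in $z$, so $z$ solves a Lipschitz differential equation. ∎

**Remark 1.** If $x_e$ is regular, with multiplier $\lambda_e$, then $K=T$ and (10) gives
$$\dot z=\big(I-\hat GU(U^\top\hat GU)^{-1}U^\top\big)\mathcal P_VJ(\lambda_e)z .$$
This is the closed-loop Jacobian of [1, Lemma 1] restricted to $T$. The remaining eigenvalues of that Jacobian are the numbers $-\alpha_i'(0)$. Theorem 1 then reduces to the classical Hurwitz test, and $\rho$-exponential stability coincides with ordinary exponential stability.

If instead $K=\{0\}$, Theorem 1 gives stability however many boundaries meet at $x_e$. This extends the observation made in [1] for exactly $n$ boundaries.

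### C. A Curvature Criterion

In general, Theorem 1 leaves a nonlinear system to be analyzed. Under full actuation it yields an explicit test. Put $M=\hat G^{-1}=G^{-1}+p\nabla V\nabla V^\top$, and split
$$G^{-1}J(\lambda)=S(\lambda)+W$$
into symmetric and skew-symmetric parts. By (4), $W$ does not depend on $\lambda\in\Lambda$. For $v\in T$, define the *curvature* and the *circulation*
$$\kappa(v)=\min_{\lambda\in\Lambda}v^\top G^{-1}J(\lambda)v,\qquad\omega(v)=\max\{w^\top Wv:w\in T,\ \|w\|_M\le1\}.$$
Each value of $\kappa$ is the value of a linear program. The first line of (10) becomes
$$M\dot z=(S(\lambda)+W)z+U\nu. \tag{17}$$

**Theorem 2 (Curvature Criterion).** Let Assumption 1 hold with $\operatorname{rank}g=n$.

**(i)** The point $x_e$ is robustly $\rho$-exponentially stable if
$$\kappa(v)+\frac{\omega(v)^2}{2a}<0\qquad\text{for all }v\in K\setminus\{0\}. \tag{18}$$

**(ii)** Suppose that $\omega=0$ on $K$. Then $x_e$ is $\rho$-exponentially stable if and only if $\kappa<0$ on $K\setminus\{0\}$. It is unstable if $\kappa(v)>0$ for some $v\in K$.

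**(iii)** The constant in (18) is optimal. For any $k,a,\omega_0>0$ with $\omega_0^2>2ak$, there is a safety filter for $\dot x=u$ in $\mathbb R^3$, with finitely many quadratic CBFs of gain $a$, that has an unstable equilibrium satisfying Assumption 1 with $\kappa(v)=-k\|v\|^2$ and $\omega(v)=\omega_0\|v\|$.

*Proof.* By (4) and (12), the function
$$E(z,s)=\lambda^\top s-\tfrac12z^\top S(\lambda)z$$
is independent of $\lambda\in\Lambda$ on $\mathcal Z$. In particular, $E\ge-\kappa(z)/2$. Along a reduced solution, use the current multipliers and put $b=\lambda^\top s+\frac12\nu_0^\top U_0^\top z\ge0$. Multiplying (17) by $z$ and by $\dot z$, and using complementarity, gives
$$z^\top M\dot z=2(b-E), \tag{19}$$
$$\begin{aligned}\dot E&=-\lambda^\top\Gamma_+s-\nu_0^\top\Gamma_0U_0^\top z-\|\dot z\|_M^2+\dot z^\top Wz\\&\le-ab-\|\dot z\|_M^2+\omega(z)\|\dot z\|_M.\end{aligned} \tag{20}$$

**(i)** By (19) and (20),
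$$\tfrac d{dt}\big(E+\tfrac a4\|z\|_M^2\big)\le-aE+\tfrac14\omega(z)^2 .$$
By (18), homogeneity and compactness, there are $\theta<1$ and $c>0$ such that $\frac14\omega(z)^2\le\theta aE$ and $E\ge c\|z\|_M^2$ on $\mathcal Z$. Hence $E+\frac a4\|z\|_M^2$ decays exponentially, and Theorem 1(i) applies.

**(ii)** Sufficiency follows from (i). For the remaining claims, take $v\in K\setminus\{0\}$. A multiplier attaining $\kappa(v)$ minimizes $\lambda^\top q(v)$ subject to $\lambda_+\ge0$ and $U_+\lambda_+=U_+\lambda_+^\circ$. Linear programming duality gives $s=q(v)+U_+^\top y\ge0$ with $\lambda^\top s=0$. Thus $(v,s)\in\mathcal Z$ and $E(v,s)=-\kappa(v)/2$.

If $\kappa(v)\ge0$, then (20) gives $E\le0$ along every reduced solution from this point. By (19), $\|z\|_M$ is nondecreasing. Theorem 1(ii) then rules out $\rho$-exponential stability.

Now let $\kappa(v)>0$, and put $\chi=-E/\|z\|_M^2$. Wherever $E<0$, (19) and (20) give $z^\top M\dot z>0$ and
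$$\|z\|_M^4\,\dot\chi\ge\|z\|_M^2\|\dot z\|_M^2-(z^\top M\dot z)^2+2b\,z^\top M\dot z\ge0 .$$
If $\dot\chi=0$, then $b=0$ and $\dot z=2\chi z$. Accordingly, call $c>0$ *critical* if there are $(z,s)\in\mathcal Z$, $\lambda\in\Lambda$ and $\nu$ with $\nu_0\ge0$ such that
$$\|z\|_M=1,\qquad E=-c,\qquad b=0,\qquad2cMz=(S(\lambda)+W)z+U\nu .$$

The critical values contain no interval. Indeed, a semialgebraic family of nonempty sets over an interval has a selection that is differentiable outside a finite set [16]. So an interval of critical values would give a differentiable curve $(z(c),s(c))$ of such points. Fix $c$ and its multipliers $\lambda,\nu$. The nonnegative functions $\lambda^\top s(\cdot)$ and $\nu_0^\top U_0^\top z(\cdot)$ vanish at $c$, and hence so do their derivatives. Since $z'\in T$, $z'^\top Mz=0$ and $z'^\top Wz=0$, we obtain the contradiction
$$-1=E'=\lambda^\top s'-z'^\top S(\lambda)z=\lambda^\top s'+\nu_0^\top U_0^\top z'=0 .$$

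Choose a noncritical $c$ with $0<c<\kappa(v)/(2\|v\|_M^2)$. Let $\mathcal N=\{(z,s)\in\mathcal X:-E\ge c\|z\|_M^2\}$, with $E$ computed using $\lambda^\circ$. Along a reduced solution starting in $\mathcal N\setminus\{0\}$, the norm $\|z\|_M$ strictly increases, while $\chi$ is nondecreasing and cannot remain equal to $c$. Lemma 4 applies with $\varphi=\|\cdot\|_M$ and $\tau=1$.

**(iii)** Write $x=(z,x_3)\in\mathbb R^2\times\mathbb R$. Take $H=I$, $V\equiv0$, $\alpha_j(t)=at$ and
$$u_{nom}=\big((A_0-I)z,\ -x_3/3\big),\qquad h_j=\tfrac12\big(\|x-2e_3\|^2-1\big)+\tfrac12z^\top X_jz, \tag{21}$$
where $X_1=0$ and the other $X_j$ are positive semidefinite. Then $x_e=3e_3$ is an equilibrium, $\Lambda$ is the unit simplex, $K=T$ is the $z$-plane, and
$$\dot z=\Big(A_0+\sum_j\lambda_jX_j\Big)z .$$
Let $A_0=-kI+\omega_0\Omega$, where $\Omega$ is the rotation by $\pi/2$. This gives the stated $\kappa$ and $\omega$.

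For every $\mu\in\Lambda$, (10) and (12) give
$$0\le(\mu-\lambda)^\top(\dot s+as)=z^\top Q(\mu-\lambda)\big(\dot z+\tfrac a2z\big).$$
So $\dot z$ is the point of $(A_0+\mathcal Q)z$ nearest to $-\frac a2z$, where $\mathcal Q=\operatorname{conv}\{X_j\}$. For $\|z\|=1$, use the frame $(z,\Omega z)$. Then $\dot z-A_0z$ is the point of $\mathcal Qz$ nearest to
$$(k-\tfrac a2,\,-\omega_0)=d(\cos2\phi,\,-\sin2\phi),\qquad d>0,\quad0<\phi<\tfrac\pi2 .$$

Replace $\mathcal Q$ for a moment by the following compact convex set of positive semidefinite matrices, where $\|B\|$ is the operator norm:
$$\mathcal Q^*=\{tI+B:\ 0\le t\le d,\ B=B^\top,\ \operatorname{tr}B=0,\ \|B\|\le t\sin\phi\}.$$
The set $\mathcal Q^*z$ is the union of the discs with centers $(t,0)$ and radii $t\sin\phi$. It lies in the sector of half-angle $\phi$ about the first axis. The nearest point of this sector is $d\cos\phi\,(\cos\phi,-\sin\phi)$, and it belongs to the disc with $t=d$. Therefore
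$$z^\top\dot z=-k+d\cos^2\phi=\tfrac12\big(d-k-\tfrac a2\big)>0,$$
because $d^2-(k+\frac a2)^2=\omega_0^2-2ak$.

Now choose finitely many $X_j\in\mathcal Q^*$, including $X_1=0$, whose convex hull approximates $\mathcal Q^*$ in the Hausdorff distance. The nearest points converge uniformly over unit vectors $z$. So, for a fine enough approximation, $z^\top\dot z>0$ whenever $z\ne0$.

By (13), the ratio $Y=\lambda^{\circ\top}s/\|z\|^2$ then satisfies $\dot Y\le-aY+C$. For large $L$, Lemma 4 applies with $\mathcal N=\{\lambda^{\circ\top}s\le L\|z\|^2\}$, $\varphi=\|\cdot\|$ and $\tau=1$. ∎

**Remark 2.** The circulation vanishes if $\dim T\le1$, or if $G(x)^{-1}f_{nom}(x)$ is a gradient field near $x_e$. In the gradient case, $\kappa<0$ is the classical second-order sufficient condition [12], and Theorem 2(ii) is closest to the results of [8]. For a driftless, fully actuated CLF-CBF QP we have $\nabla V\perp T$, and so
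$$\kappa(v)=\min_{\lambda\in\Lambda}v^\top\Big(\sum_i\lambda_i\nabla^2h_i-p\gamma(V)\nabla^2V\Big)v .$$
The comparison of curvatures proposed for this case in [1], [4] is thus valid with strict inequalities, and Theorem 2(ii) extends it to nonregular equilibria.

### D. The Effect of Redundant CBFs

A CBF is *redundant* if adding it leaves $\mathcal C$ unchanged. Adding one preserves the equilibrium $x_e$, because $u_e$ remains feasible. It need not preserve stability.

**Theorem 3 (Redundant CBFs).** Let Assumption 1 hold with $\operatorname{rank}g=n$, and let $x_e$ be regular and exponentially stable.

**(i)** If $\omega=0$ on $T$, then $x_e$ remains $\rho$-exponentially stable after any addition of redundant CBFs and any change of the $\alpha_i$, provided that Assumption 1 still holds.

**(ii)** Otherwise, there are two redundant CBFs with a common linear gain whose addition preserves Assumption 1 and makes $x_e$ unstable.

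*Proof.* Let $\lambda_e$ be the multiplier at $x_e$.

**(i)** By Theorem 2(ii), $\kappa<0$ on $T\setminus\{0\}$. The new multiplier set contains $(\lambda_e,0)$. Hence the new $T$ is contained in the old one, $\kappa$ does not increase, and $W$ is unchanged. Theorem 2 applies again.

**(ii)** Use $M$-orthonormal coordinates on $T$. By (17), the original reduced dynamics are $\dot z=J_0z$, where $J_0$ is Hurwitz and not symmetric. We construct two barriers that sustain a slowly growing oscillation while keeping one original constraint slack.

**Step 1.** *There is a positive definite $X$ such that $J_1=J_0+X$ has simple eigenvalues $\pm i\omega_1\ne0$ and all its other eigenvalues have negative real parts.*

We first find a positive definite $X'$ such that the spectrum of $J_0+X'$ lies in the closed left half-plane and contains a nonzero imaginary pair. If the symmetric part of $J_0$ is negative definite, let $X'$ be its negative.

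Otherwise, choose $v\neq0$ with $v^\top J_0v\ge0$ and put $e=J_0v$. For $t\ge0$,
$$\det(J_0+tee^\top)=(1+t\,v^\top J_0v)\det J_0\ne0 .$$
Choose $\bar t$ so that $J_0+\bar tee^\top$ has positive trace. For small $\theta>0$, the matrix $J_0+t(ee^\top+\theta I)$ is nonsingular for all $t\in[0,\bar t]$. The first $t$ at which it is not Hurwitz gives $X'=t(ee^\top+\theta I)$.

In either case, let $P$ be a real invariant plane for the imaginary pair. Obtain $X$ by subtracting from $X'$ a small positive multiple of the orthogonal projection onto $P^\perp$. By block triangularity, this keeps the pair on $P$ and shifts all other eigenvalues to the left.

**Step 2.** Assume that $1\in\mathcal A$, and let $D=dd^\top$ with $0\ne d\in P$. For $\mu\in\mathbb R$ and small $\eta>0$, add
$$h_{N+1},\,h_{N+2}=h_1+\frac1{2\lambda_{e,1}}\,x^\top(X+\eta\mu I\pm\eta D)x,$$
both with gain $\eta^2$. The quadratic forms are extended to $\mathbb R^n$ through a fixed projection onto $T$. They are nonnegative for small $\eta$, so the new CBFs are redundant. Their gradients at $x_e$ equal $\nabla h_1$, so Assumption 1 holds and $K=T$ is unchanged. The new multipliers satisfy $\lambda_1+\lambda_{N+1}+\lambda_{N+2}=\lambda_{e,1}$, with all other entries as before.

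Let $z_c\in P$ be the spectral component of $z$ with respect to $J_1$, extended to $\mathbb R^n$ through the same projection. Fix an inner product norm $|\cdot|$ on $\mathbb R^n$ in which $e^{J_1t}$, $t>0$, is an isometry on $P$ and a strict contraction on the stable subspace of $J_1$.

Put $y=\frac12\lambda_{e,1}(s_{N+1}+s_{N+2})$. On $\mathcal Z$,
$$\lambda_{e,1}s_1=y-\tfrac12z^\top(X+\eta\mu I)z,\qquad\lambda_{e,1}s_{N+1},\ \lambda_{e,1}s_{N+2}=y\pm\tfrac\eta2z^\top Dz .$$
The two new constraints say that $\dot y+\eta^2y\pm\eta\psi\ge0$, where $\psi=z^\top D(\dot z+\frac{\eta^2}2z)$.

Restrict the parameters by $\eta(1+|\mu|)\le1$ and $\eta^2\le\alpha_1'(0)/2$. Then (17) gives $|\dot z|\le C|z|$, and hence
$$\lambda_{e,1}\big(\dot s_1+\alpha_1'(0)s_1\big)\ge\tfrac12\alpha_1'(0)\,y-C|z|^2,$$
with $C$ independent of $\eta$ and $\mu$. So there is $L$, also independent of them, such that $y\ge L|z|^2>0$ forces $\lambda_1=0$. We enlarge $L$ so that this inequality also makes the displayed expressions for $s_1,s_{N+1},s_{N+2}$ positive. In this region at least one new constraint is active, and
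$$\dot z=(J_1+\eta\mu I+\eta\vartheta D)z,\qquad\dot y=-\eta^2y+\eta|\psi|, \tag{22}$$
where $|\vartheta|\le1$, and $\vartheta=-\operatorname{sign}\psi$ if $\psi\ne0$.

**Step 3.** Let $\tau=2\pi/\omega_1$, and define $\mathcal N\subset\mathcal X$ by
$$|z-z_c|\le\sqrt\eta\,|z_c|,\qquad2L|z_c|^2\le y\le4L|z_c|^2,\qquad s_i\le|z_c|^2,$$
where $i$ runs over the originally active indices other than $1$. This set contains nonzero points of $\mathcal Z$, and all of them have $z_c\neq0$.

Take a reduced solution from such a point, scaled so that $|z_c(0)|=1$. Put $\bar z(t)=e^{J_1t}z_c(0)$. The following estimates hold as $\eta\to0$ with $\mu$ fixed, uniformly over these solutions.

While (22) holds on $[0,\tau]$, we have $z=\bar z+O(\sqrt\eta)$ and $y=y(0)+O(\eta)$. These estimates keep $y>L|z|^2$, so (22) holds on all of $[0,\tau]$.

The function $\bar\psi=\bar z^\top DJ_1\bar z=\frac12\frac d{dt}(d^\top\bar z)^2$ is a nonzero sinusoid, and $\psi=\bar\psi+O(\sqrt\eta)$. Thus $\vartheta=-\operatorname{sign}\bar\psi$ outside a set of times of measure $O(\sqrt\eta)$. Integrating (22) gives
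$$\begin{aligned}|z_c(\tau)|^2&=1+\eta(2\mu\tau+c_1)+o(\eta),\\ y(\tau)&=y(0)+\eta c_2+o(\eta),\\ |z(\tau)-z_c(\tau)|&\le c_3\sqrt\eta+O(\eta).\end{aligned}$$
Here $c_3<1$ and, in the inner product of $|\cdot|$,
$$c_1=-2\int_0^\tau\operatorname{sign}(\bar\psi)\,\langle\bar z,(D\bar z)_c\rangle\,dt,\qquad c_2=\int_0^\tau|\bar\psi|\,dt>0 .$$
These constants do not depend on $\mu$. They do not depend on $z_c(0)$ either, since the integrals run over a full period.

Choose $\mu$ so that $2\mu\tau+c_1=c_2/(3L)$. Then $Y=y/|z_c|^2$ satisfies
$$Y(\tau)-3L=\Big(1-\frac{\eta c_2}{3L}\Big)\big(Y(0)-3L\big)+o(\eta).$$
For small $\eta$ we obtain $|z_c(\tau)|>1$, $2L<Y(\tau)<4L$ and $|z(\tau)-z_c(\tau)|<\sqrt\eta$. The remaining $s_i$ do not increase, because their multipliers are positive. Lemma 4 applies with $\varphi(z)=|z_c|$. ∎

### E. Examples

The first two examples are regular equilibria of safety filters with globally stabilizing nominal controllers. They show that neither implication of [1, Thm. 3] holds as stated.

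*A positive direction at a stable equilibrium.* In (21), keep only $h_1$ and take
$$A_0=\begin{bmatrix}-1&4\\0&-1\end{bmatrix}.$$
The tangent vector $v=(1,1,0)$ gives $v^\top Jv=2>0$. However, the reduced dynamics are $\dot z=A_0z$ with $A_0$ Hurwitz, so $x_e$ is exponentially stable.

*No positive direction at an unstable equilibrium.* Let $\dot x=u$ in $\mathbb R^2$, with $V\equiv0$, $h=\frac12(\|x-2e_2\|^2-1)$, any positive linear gain, and
$$H=\begin{bmatrix}1&-1\\-1&2\end{bmatrix},\qquad u_{nom}=\begin{bmatrix}-3&-1/3\\-5/2&-1/3\end{bmatrix}x .$$
Then $x_e=3e_2$ is an equilibrium with $\lambda_e=1$, $T=\operatorname{span}\{e_1\}$ and $Je_1=(-1,-3/2)$. Thus $e_1^\top Je_1=-1<0$. But $\kappa(e_1)=e_1^\top HJe_1=1/2$, so $x_e$ is unstable by Theorem 2(ii).

*The weighted distance is needed.* Let $\dot x=u$ in $\mathbb R^2$, with $H=I$, $V\equiv0$ and $u_{nom}=(x_1,-1)$ near $x_e=0$. Take $h_1=x_2$ with gain $1$, and $h_2=x_2-x_1^2$ with gain $2$. Then $T=\operatorname{span}\{e_1\}$ and $\kappa(e_1)=-1$, so Theorem 2 gives robust $\rho$-exponential stability.

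For small $r$, the trajectory from $(r,r)$ is $(re^t,re^{-t})$ until $x_2=4x_1^2$. At that time $x_1=(r^2/4)^{1/3}$, which is not $O(r)$. Hence the theorems above would be false with $\|x(0)-x_e\|$ in place of $\rho(x(0))$ in (6).
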